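# Pseudolikelihood on Spin Glasses Is Mean-Field Inversion Plus Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising models are usually fitted by pseudolikelihood, which predicts each spin from the others by logistic regression. When the number of samples is proportional to the number of spins, replica calculations predict the error of the nodewise variant, in which the regressions are solved separately. They do not cover the joint variant, in which the regressions share one symmetric matrix. In this work, we prove exact asymptotics for both variants, with any positive ridge penalty, on samples from the Sherrington–Kirkpatrick model throughout its high-temperature phase. Off the diagonal, the estimator is a multiple of a regularized inverse of the sample covariance, plus a noise matrix that strictly increases its error. We further determine the sample ratio below which the estimator fits the data perfectly and diverges as the penalty vanishes. This ratio is strictly smaller for the joint variant.

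## 1 Introduction

The likelihood of an Ising model contains an intractable normalizing constant. The usual remedy is pseudolikelihood [Bes75], which replaces the likelihood by the product of the conditional laws of the spins. The *joint* estimator maximizes this product over symmetric coupling matrices. The *nodewise* estimator drops the symmetry and solves one logistic regression per spin. Both are in common use [HT09], and with a ridge penalty they are standard tools for inferring protein contacts [Eke+13, EHA14].

For dense models with $n$ spins, the error is of constant order when the number of samples is proportional to $n$. Bachschmid-Romano and Opper [BO17] and Berg [Ber17] studied this regime with the non-rigorous replica method. Their calculations treat one spin at a time, so they do not apply to the joint estimator. There, each coupling enters two regressions, each observed spin is both a label and a feature, and all $\Theta(n^2)$ parameters interact. To our knowledge, no formula for the error of the joint estimator has been proved or conjectured.

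In this work, we determine this error for the Sherrington–Kirkpatrick (SK) model at every inverse temperature $\beta<1$. The same proof covers the nodewise estimator.

Our first contribution is an exact description of the estimator. If $\hat C$ is the sample covariance, then off the diagonal
$$\hat W=-b\,(\hat C+\kappa I)^{-1}+\Xi ,$$
where $b$, $\kappa$ and the size of $\Xi$ are given by four scalar equations. The first term is a multiple of the classical mean-field estimator. The remainder $\Xi$ is asymptotically orthogonal to that term and to the true couplings, so it can only add error.

Our second contribution is a sharp transition as the penalty vanishes. Below an explicit number of samples per spin, the training loss tends to zero and the error diverges. Above it, the error stays bounded. As $\beta\to1$, the threshold tends to about $2.65$ for the joint estimator and $3.70$ for the nodewise one.

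## 2 Related Work

**Learning Ising models.** Rigorous guarantees for pseudolikelihood mostly concern sparse or bounded-width models, starting with [RWL10]. Gaitonde and Mossel [GM24] and Chandrasekaran and Klivans [CK25] learn the SK model from polynomially many samples, including at low temperature. These bounds do not determine the error with linearly many samples. The closest works to ours are [BO17, Ber17], which predict that a quadratic loss is optimal among nodewise objectives. A quadratic loss leads to the mean-field estimator [KR98], which is regularized in practice by a pseudocount [Mor+11]. Theorem 1 gives a rigorous comparison of this kind, and includes the joint estimator.

**High-dimensional logistic regression.** Sur and Candès [SC19] found the bias and variance of logistic regression with Gaussian features. Candès and Sur [CS20] found its existence threshold, extending Cover [Cov65]. These results concern one parameter vector. We follow Donoho and Montanari [DM16] in constructing an approximate stationary point and then using convexity. Our fixed-point map has the divergence-free form used in orthogonal and vector approximate message passing [MP17, RSF19].

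**Graph matrices and stochastic localization.** Our expansions use graph matrices [AMP16]. Jones and Pesenti [JP24] showed that tree diagrams give a Gaussian and Hermite basis for vector iterations; see also [GJKP26]. We need an analogue for matrix iterations. It is related to the Gaussian equivalence of Pennington and Worah [PW17] and its treatment by traffics [DaM24]. To bring Gibbs samples into this calculus, we use the stochastic localization scheme of El Alaoui, Montanari and Sellke [EMS22], whose sampling guarantee Celentano [Cel24] extended to $\beta<1$.

## 3 Preliminaries

### 3.1 Notation

For $n\times n$ matrices we set $\langle V,W\rangle=\operatorname{tr}(VW^\top)/n$. For $n\times p$ matrices we set $\langle M,M'\rangle=\operatorname{tr}(MM'^\top)/(np)$. In both cases $\|\cdot\|$ is the associated norm, and $M\approx M'$ means that $\|M-M'\|\to0$ in probability.

We write $|\cdot|$ for the Euclidean norm and $\operatorname{off}(W)$ for $W$ with its diagonal set to zero. The function $\tanh$ acts entrywise. The variable $g$ is standard normal with distribution function $\Phi$, and $\mathrm{sc}$ is the semicircle law on $[-2,2]$.

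### 3.2 Setting

**Assumption 1.** Fix $\beta\in[0,1)$ and $\alpha>0$. Let $n\to\infty$ and $p=\lfloor\alpha n\rfloor$.

1. The matrix $G$ is symmetric with zero diagonal and independent $\mathsf N(0,1/n)$ entries above the diagonal. The couplings are $J=\beta G$.
2. Given $G$, the columns $x_1,\dots,x_p$ of $X\in\{\pm1\}^{n\times p}$ are i.i.d. with law $P_J(x)\propto\exp(x^\top Jx/2)$.

Let $\ell(u)=\log(1+e^{-2u})$. For $\lambda>0$, the estimator $\hat W$ minimizes
$$L(W)=\frac1{np}\sum_{i,\mu}\ell\big(X_{i\mu}(WX)_{i\mu}\big)+\frac\lambda2\|W\|^2$$
over *admissible* matrices. These are the symmetric zero-diagonal matrices in the joint case, and all zero-diagonal matrices in the nodewise case. The first term of $L$ is the training loss. With $\hat C=XX^\top/p$, the mean-field estimator is
$$W^{\rm MF}_\kappa=-\operatorname{off}\big((\hat C+\kappa I)^{-1}\big).$$

Our formulas refer to a Gaussian data matrix. Let $C(s)=(1+\beta^2-\beta s)^{-1}$ and $X'=C(G)^{1/2}\Gamma$, where $\Gamma$ is an independent $n\times p$ standard Gaussian matrix. By standard results on sample covariances (see, e.g., [RM11]), the spectrum of $\hat C'=X'X'^\top/p$ converges to a compactly supported Marchenko–Pastur-type law $\rho$ with mean one. Moreover,
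$$\big\langle G,(\hat C'+\kappa I)^{-1}\big\rangle\to T(\kappa):=\int\frac{s\ \mathrm{sc}(ds)}{\kappa+e_\kappa C(s)},\qquad e_\kappa=1-\frac1\alpha\int\frac{c\,\rho(dc)}{c+\kappa}.\tag{1}$$
For $\alpha>1$, the support of $\rho$ is bounded away from zero and $\int c^{-1}d\rho=(1+\beta^2)\alpha/(\alpha-1)$.

Let $\rho_1(dc)=c\,\rho(dc)$. Let $\nu$ be the probability measure such that, whenever $\phi(0)=0$,
$$\int\phi\,d\nu=\frac1{2\alpha}\iint\phi\Big(\frac{c+c'}2\Big)\rho(dc)\rho(dc')\quad\text{(joint)},\qquad\int\phi\,d\nu=\frac1\alpha\int\phi\,d\rho\quad\text{(nodewise)}.$$
Finally, define
$$A(\kappa)=\Big(\int\frac{\rho_1(dc)}{c+\kappa}\Big)^{-1}-\kappa,\qquad D(\kappa)=\Big(\int\frac{\nu(dc)}{c+\kappa}\Big)^{-1}-\kappa .$$

## 4 Main Results

### 4.1 Estimation Error

For a function $F:\mathbb R\to\mathbb R$, write
$$f_0=\mathbb EF(g),\qquad f_1=-\mathbb E[gF(g)],\qquad v=\operatorname{Var}F(g)-f_1^2 .$$
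Given $\theta\in\mathbb R$ and $\sigma,\gamma>0$, there are unique functions $H$ and $F$ with
$$H(g)=\theta+\sigma g+\gamma F(g),\qquad F(g)=1-\tanh H(g).\tag{2}$$
Consider the following system in $(\theta,\sigma,\gamma,\kappa)$, where $A$, $D$ and their derivatives are evaluated at $\kappa$:
$$\lambda\gamma=D,\qquad\lambda\theta=(A-D-1)f_0,\qquad\lambda\sigma=(\kappa+D)f_1,\qquad f_1^2=A'f_0^2+D'v.\tag{3}$$

**Theorem 1.** *Under Assumption 1, for either estimator and every $\lambda>0$, the system (3) has exactly one solution with $\sigma,\gamma,\kappa>0$. Put $b=f_0\kappa(A+\kappa)/\lambda$ and $\Xi=\hat W-b\,W^{\rm MF}_\kappa$. Then, in probability,*
$$\|\Xi\|^2\to V:=\frac{v\,(D-\kappa D')}{\lambda^2}>0,\qquad\langle\Xi,J\rangle\to0,\qquad\langle\Xi,W_\kappa^{\rm MF}\rangle\to0 .$$
*The training loss converges to $\operatorname{loss}(\lambda):=\mathbb E\,\ell(H(g))$, and*
$$\|\hat W-J\|^2\to\operatorname{err}(\lambda):=\beta^2+2b\beta\,T(\kappa)+b^2\operatorname{Var}_{\rho}\Big(\frac1{c+\kappa}\Big)+V .$$

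Three features of this result are worth noting.

- For every $\alpha$ and $\lambda$, the limiting error of $bW_\kappa^{\rm MF}$ is smaller than that of pseudolikelihood by exactly $V$. The constants $b$ and $\kappa$ depend on the model only through $\beta$.
- The symmetry constraint enters only through $\nu$. It halves the number of parameters and replaces covariance eigenvalues by their pairwise averages.
- The spectral quantities are those of Gaussian data, even though the spins are binary.

### 4.2 Overfitting Transition

Let $\delta$ be the number of parameters per observed spin. Thus $\delta=1/(2\alpha)$ in the joint case and $\delta=1/\alpha$ in the nodewise case. For $\alpha>1$, define $\zeta$ by $\Phi(-\zeta)=\delta$, and consider the equation
$$\frac{1+\alpha\beta^2}{\alpha-1}=\frac{\mathbb E[g+\zeta\mid g>-\zeta]}{\mathbb E[g-\zeta\mid g>\zeta]}.\tag{4}$$
As $\alpha$ grows, the left side decreases from infinity. The right side increases to infinity, because the Gaussian mean excess function is decreasing. Hence (4) has a unique root $\alpha_*(\beta)>1$.

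**Theorem 2.** *Under Assumption 1, the following hold for either estimator.*

- *If $\alpha<\alpha_*(\beta)$, then $\operatorname{loss}(\lambda)\to0$ and $\operatorname{err}(\lambda)\to\infty$ as $\lambda\to0$.*
- *If $\alpha>\alpha_*(\beta)$, then $\inf_{\lambda>0}\operatorname{loss}(\lambda)>0$ and $\sup_{\lambda>0}\operatorname{err}(\lambda)<\infty$.*

Halving $\delta$ increases the right side of (4), so the joint threshold is always the smaller one. Some approximate values follow.

| | $\beta=0$ | $\beta=1/2$ | $\beta\to1$ |
|---|---|---|---|
| joint | 1.63 | 1.84 | 2.65 |
| nodewise | 2 | 2.34 | 3.70 |

The case $\beta=0$, where the data are pure noise, serves as a check. The nodewise value is Cover's capacity [Cov65]. The joint value lies in the range $1.5$ to $1.7$ observed for symmetric networks in [HSK12].

## 5 Proof Sketch

The optimality conditions express $\hat W$ as a sum of outer products of residuals and samples:
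$$\lambda\hat W=\operatorname{off}\big(\Sigma(MX^\top/p)\big),\qquad M=X-\tanh(\hat WX).\tag{5}$$
Here $\Sigma$ is symmetrization in the joint case and the identity in the nodewise case. These equations alternate matrix products with entrywise functions.

In Appendix A we construct a Hilbert space that describes both operations for matrices built from independent Gaussians. Its basis is indexed by series-parallel graphs. Each element describes a matrix, and it is also a scalar random variable that describes one entry of that matrix.

The entries of $X$ are dependent, but stochastic localization writes each sample as a function of $G$ and an independent Brownian motion. In Appendix B we solve the localization equation inside the Hilbert space and show that the resulting sign variable $\xi$ describes $X$. The space then splits into three parts: multiples of $\xi$, a Gaussian space independent of $\xi$, and a nonlinear part.

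In Appendix C we show that nonlinear elements behave, under products with $X$, like Gaussian matrices independent of the data. We then look for a residual of the form
$$\xi F(\xi z)=f_0\xi-f_1z+N,$$
with $z$ Gaussian and $N$ nonlinear. Matching components in (5) gives (3), and a contraction argument gives $z$. The term $f_0\xi$ generates the mean-field estimator, and $N$ generates the noise $\Xi$. Strong convexity transfers this solution to finite $n$ in Appendix D.

For Theorem 2, we use the same construction with a shifted ReLU in place of $F$. It yields a perfect classifier below the threshold and a dual certificate above it.

## 6 Conclusion

We determined the limiting error and training loss of joint and nodewise pseudolikelihood for the high-temperature SK model. Both estimators are mean-field estimators with added noise, and the joint estimator stays bounded with fewer samples.

Theorem 2 takes $n\to\infty$ before $\lambda\to0$. We have not proved that $\alpha_*(\beta)$ is also the threshold for the existence of an exact unpenalized minimizer. That would require control of a vanishing fraction of misclassified spins. Our proof also relies on $\beta<1$, and it does not say whether the comparison with mean-field inversion persists at low temperature.

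## A Graph matrices

In this appendix the randomness consists of $G$ and of independent standard normal *seeds* $g_k^{i\mu}$, for $i\in[n]$, $\mu\in[p]$ and $k\ge1$.

### A.1 Words

We define graphs with two ordered terminals and two vertex types, *sites* and *samples*, by simultaneous induction.

- A *link* is either an edge $j$ between two sites, or a letter. A letter joins a site to a sample and may be traversed in either direction.
- A *word* is a series composition of links. Consecutive links meet at *junctions*. A word is *long* if it has at least two links. The reversal of $w$ is $\bar w$.
- A *branch* is a seed index $k$ or a long word from a site to a sample.
- A *letter* is a multiset of branches that has odd size and is not a single long word. Its graph is the parallel composition of its long words. If it contains seed indices $k$ with multiplicities $r_k$, it also has one edge between the terminals, marked by $\prod_kh_{r_k}(g_k)$. Here $h_r$ is the orthonormal Hermite polynomial.

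By induction, every vertex of a word lies on a simple path between the terminals. The junctions are the only internal vertices that lie on all such paths, and the marked graph determines the word.

A *labeling* maps the sites injectively to $[n]$ and the samples injectively to $[p]$. Its value is a product over edges. An edge $j$ contributes the corresponding entry of $\sqrt nG$, and a marked edge contributes its mark evaluated at the corresponding seeds.

Let $Z_w(a,b)$ be the sum of the values of all labelings with terminal labels $a,b$, divided by $(|\mathrm{Aut}\,w|\,n^rp^s)^{1/2}$. Here $r$ and $s$ count internal sites and samples, and automorphisms fix the terminals and preserve marks. For site-to-site words we divide by a further $\sqrt n$. Their matrices have zero diagonal. For the empty site-to-site word $\mathbf 1$ we put $Z_{\mathbf 1}=I$.

Let $\mathcal K$ and $\mathcal H$ be the real Hilbert spaces whose orthonormal bases are the site-to-site and site-to-sample words. An element is *finite* if it is a finite combination of words. The entries $Z_w(a,b)$ of distinct words are orthogonal in $L^2$, and $\mathbb E\|Z_w\|^2\le1$. So $Z$ extends linearly to both spaces, with
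$$\mathbb E\|Z_f\|^2\le\|f\|^2.\tag{6}$$

Site-to-sample words correspond bijectively to multisets of branches of odd size. Assign an independent standard Gaussian to each branch, and identify each multiset with its Hermite monomial. This identifies $\mathcal H$ with the odd square-integrable functions of these Gaussians. Let $\mathcal G\subset\mathcal H$ be the Gaussian space spanned by the branches.

### A.2 Product rules

We use three products: $VW$, $WM$ and $MM'^\top/p$, where $V,W$ are $n\times n$ and $M,M'$ are $n\times p$.

**Lemma 3.**

(a) *Each such product of $Z_w$ and $Z_{w'}$ equals*
$$\sum_{w=w_1w_0,\ w'=\bar w_0w_2}c(w_1)\,Z_{w_1w_2}+E,\qquad\|E\|=O_P(n^{-1/2}).$$
*The subwords may be empty. The coefficient $c(w_1)$ is $1$ if $w_1$ ends at a site and $\alpha^{-1/2}$ if it ends at a sample.*

(b) *$\langle Z_f,Z_{f'}\rangle\to\langle f,f'\rangle$ in probability, in both $\mathcal K$ and $\mathcal H$.*

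(c) *For any finitely many $f\in\mathcal H$, the entries $Z_f(1,1)$ converge jointly to the variables $f$, in law and in second moments. For finite elements, all moments converge.*

*Proof.* Consider a simple graph with centered polynomials on its edges. Sum its value over the labelings of $k$ free vertices, of which $\iota$ are isolated. Two labelings are uncorrelated unless their non-isolated vertices use the same set of labels. So the sum has $L^2$ norm $O(n^{(k+\iota)/2})$.

To apply this to a product, we split the sum according to which vertices of the two graphs share a label. We then write each doubled edge as a constant plus a centered polynomial.

(a) Scale all entries to have order one, and first suppose the two outer terminals are distinct. Let $o$ be the middle vertex, and suppose that $m$ other vertices are shared. By the bound above, the term has size $O(n^{(\iota-m)/2})$. The term with $m=0$ gives $Z_{ww'}$.

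Suppose $m\ge1$, and let $I$ be the set of isolated free vertices. If $I$ is empty, the term is $O(n^{-1/2})$. Otherwise every edge touching $I$ is doubled. So $I$ and its outer boundary $\partial I$ consist of shared vertices and possibly $o$, which gives
$$\iota-m\le1-|\partial I|.$$
The boundary is nonempty by connectivity. The term is therefore $O(n^{-1/2})$ unless $\partial I$ is a single vertex $c$ and no vertex outside $I\cup\{c\}$ is shared.

In that case $o\in I$, because a simple path between terminals cannot enter and leave $I$ through the same vertex. Hence, in each word, $c$ is a junction or the outer terminal, and $I\cup\{c\}$ is the segment from $c$ to $o$. The constants on the doubled edges vanish unless the marks agree. So the overlap identifies a final segment $w_0$ of $w$ with an initial segment $\bar w_0$ of $w'$.

There are $|\mathrm{Aut}\,w_0|$ such overlaps. If $I$ has $r$ sites and $s$ samples, it has $(1+O(1/n))n^rp^s$ labelings. Automorphism counts are multiplicative under series composition, and dividing by the normalizations leaves $c(w_1)Z_{w_1w_2}$.

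On the diagonal, the common outer terminal is one more possible boundary vertex. The same count shows that each term is $O(1)$ unless the two words cancel completely, which gives $Z_{\mathbf 1}$. The diagonal is a fraction $1/n$ of the entries, so (a) follows.

(b) For words, take the normalized trace in (a). Extend by (6).

(c) Define $Z_{\mathbf k}$ as above for the parallel composition of any multiset $\mathbf k$ of long words, with value $1$ for the empty multiset. Consider $Z_w(1,1)Z_{\mathbf k}(1,1)$ for a long word $w$.

A term with $m$ shared internal vertices has size $O(n^{(\iota-m)/2})$. It is negligible unless all shared vertices are isolated. The interior of a long word is connected, so then either $m=0$ or $w$ cancels one branch of $\mathbf k$. Writing $k_w$ for the multiplicity of $w$, we obtain, at the entry $(1,1)$,
$$Z_wZ_{\mathbf k}=\sqrt{k_w+1}\,Z_{\mathbf k+w}+\sqrt{k_w}\,Z_{\mathbf k-w}+o(1).$$
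This holds in $L^2$, and hence in every $L^r$ by Gaussian hypercontractivity.

This is the Hermite recurrence, so $Z_{\mathbf k}=\prod_wh_{k_w}(Z_w)+o(1)$. Since $\mathbb EZ_{\mathbf k}=0$ for nonempty $\mathbf k$, the long words converge in moments to independent standard Gaussians. The seeds at $(1,1)$ are independent of them and enter each letter as an exact factor. This proves (c) for finite elements, and (6) extends it. ∎

Let $\mathsf S$ be the isometry $w\mapsto jw$ of $\mathcal H$. Its range lies in $\mathcal G$ and is orthogonal to the seeds. Put $\mathbf G=\mathsf S+\mathsf S^*$. Since $\|G\|_{\rm op}\to2$, Lemma 3 gives
$$GZ_f\approx Z_{\mathbf Gf},\qquad\tanh Z_f\approx Z_{\tanh f}\qquad(f\in\mathcal H).\tag{7}$$

### A.3 Multiplication by a data matrix

Let $\mathcal E$ be the closed span of the letters, and let $U_a$ be the orthonormal polynomials of $\mathrm{sc}$. Identify the word $j^{a_0}e_1\bar e_2j^{a_1}\cdots\bar e_{2k}j^{a_k}$ with $\prod_rU_{a_r}(s_r)\,e_1\otimes\dots\otimes e_{2k}$. Then
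$$\mathcal K=\bigoplus_{k\ge0}L^2(\mathrm{sc}^{\otimes(k+1)};\mathcal E^{\otimes2k}),\qquad\mathcal H=\mathcal K\otimes\mathcal E .$$
The words with exactly one letter span $\mathcal H_1=L^2(\mathrm{sc};\mathcal E)$, on which $\mathbf G$ is multiplication by $s$. Note that $\mathcal H_1^\perp\subset\mathcal G$.

For finite $f\in\mathcal H_1$, Lemma 3(a) shows that the maps $W\mapsto WZ_f$ and $M\mapsto MZ_f^\top/p$ act on finite elements of the $k$-th summand by
$$\begin{aligned}R_f\omega&=\omega\otimes f(s_k)+\alpha^{-1/2}\int\langle\omega,f(s_k)\rangle_{\rm last}\ \mathrm{sc}(ds_k),\\R_f^*\eta&=\langle\eta,f(s_k)\rangle_{\rm last}+\alpha^{-1/2}\,\eta\otimes f(s_{k+1}).\end{aligned}\tag{8}$$
The brackets contract the last tensor factor, and the integral is absent when $k=0$. Whenever $\|f(s)\|$ is bounded in $s$, these formulas define a bounded operator and its adjoint.

**Lemma 4.** *Let $f\in\mathcal H_1$ with $\|f(s)\|$ bounded. Suppose that $Y\approx Z_f$ and $\|YY^\top/p\|=O_P(1)$. Then for finite $\omega\in\mathcal K$ and $\eta\in\mathcal H$,*
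$$Z_\omega Y\approx Z_{R_f\omega},\qquad Z_\eta Y^\top/p\approx Z_{R_f^*\eta}.$$

*Proof.* Let $\|\cdot\|_{(r)}$ be the Schatten $r$-norm for the trace $\operatorname{tr}/n$, with $n\times p$ matrices first divided by $\sqrt p$. The error in Lemma 3(a) has $\|E\|_{(\infty)}\le\sqrt n\|E\|=O_P(1)$. Apply that lemma to a matrix times its transpose. Induction over $r=2,4,8,\dots$ shows that finite elements have all these norms $O_P(1)$.

Choose finite $f'\to f$ in $L^4(\mathrm{sc};\mathcal E)$. By (8), $\|Z_{f'}\|_{(4)}^4$ converges to $\int\|f'(s)\|^4d\mathrm{sc}+\|f'\|^4/\alpha$, which is bounded along this sequence. Hölder's inequality gives
$$\|Z_\omega(Y-Z_{f'})\|\le\|Z_\omega\|_{(6)}\,\|Y-Z_{f'}\|^{1/3}\,\|Y-Z_{f'}\|_{(4)}^{2/3}.$$
This tends to zero in probability as $n\to\infty$ and then $f'\to f$. Also $R_{f'}\omega\to R_f\omega$ by (8). The second claim is proved in the same way. ∎

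## B Properties of the samples

A *program* is a finite sequence of operations on input vectors. Each operation is a linear combination, an entrywise $\tanh$, or a multiplication by $G$. Programs are Lipschitz in their inputs when $\|G\|_{\rm op}\le3$. They can also be run in $\mathcal H$, with $\mathbf G$ in place of $G$.

Let $\mathsf q(\tau)=\mathbb E\tanh^2(\tau+\sqrt\tau g)=\mathbb E\tanh(\tau+\sqrt\tau g)$. This function is increasing and 1-Lipschitz, and $1-\mathsf q$ decays exponentially. Since $\beta<1$, the equations
$$q_t=\mathsf q(\tau_t),\qquad\tau_t=t+\beta^2q_t$$
have a unique solution, which is increasing and Lipschitz in $t\ge0$.

In the *planted model*, $x$ is uniform on $\{\pm1\}^n$ and $G=G'+\beta\operatorname{off}(xx^\top)/n$, where $G'$ is an independent copy of the original $G$. The law of $x$ given $G$ is again $P_J$. We use four known results.

**(F1) Contiguity** [ALR87; see also EMS22]. For $\beta<1$, the laws of $(G,x)$ under Assumption 1 and in the planted model are mutually contiguous.

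**(F2) Posterior error** [EMS22, §4, building on DAM17]. In the planted model, let $y_t=tx+B'_t$ for an independent Brownian motion $B'$. For $\beta<1$,
$$n^{-1}\,\mathbb E\big|x-\mathbb E[x\mid G,y_t]\big|^2\to1-q_t.$$

**(F3) State evolution** [BM11; in this generality, Yan20]. Run a program with the matrix $G'$ on independent inputs whose coordinates are i.i.d. tuples of signs and Gaussians. Normalized inner products converge in probability to those of scalar variables defined by the same operations, with $G'f$ replaced by
$$\gamma_f+\sum_{f'}\mathbb E[\partial f/\partial\gamma_{f'}]\,f'.$$
The sum runs over previously multiplied vectors. The $\gamma_f$ are centered Gaussians, independent of the inputs, with $\mathbb E\gamma_f\gamma_{f'}=\mathbb Eff'$.

**(F4) Covariance** [EG24]. For $\beta<1$, the matrix $C_J=\mathbb E[xx^\top\mid G]$ satisfies $\mathbb E\|C_J\|_{\rm op}=O(1)$.

### B.1 The limiting spin

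Reserve two seeds $g_1,g_2$. Use the others as the coefficients of a Brownian motion $B_t\in\mathcal G$.

**Lemma 5.** *There are a uniform sign $\xi\in\mathcal H_1$ and a linear isometry $z\mapsto\tilde z$ from $\mathcal G$ onto a Gaussian space $\tilde{\mathcal G}\subset\mathcal H$ with the following properties.*

(a) *$\xi$ is a limit of programs with inputs $(B_t)$.*

(b) *$\tilde{\mathcal G}$ is independent of $\xi$ and contains $\mathcal H_1^\perp$.*

(c) *The isometry $\mathsf Tf=\widetilde{\mathsf Sf}$ satisfies $\mathbf G=\mathsf T+\mathsf T^*+\beta\langle\xi,\cdot\rangle\xi$.*

*Proof.* Let $\mathcal D$ be the smallest linear space that contains every $B_t$ and is closed under $\tanh$ and $\mathsf S$. By Gaussian integration by parts, $\mathsf S^*f$ is a combination of elements constructed before $f$. Since $\mathsf Sf=\mathbf Gf-\mathsf S^*f$,induction shows that every element of $\mathcal D$ is the output of a program.

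A second induction shows that each element of $\mathcal D$ is an odd function of $\mathcal G\cap\mathcal H_1$. Such a function is independent of the Gaussian space $\mathcal H_1^\perp$, so $\mathcal D\subset\mathcal H_1$.

We recall the innovations theorem for a binary signal [LS01]. Let $U$ be a centered Gaussian process with covariance $\tau_{\min(s,t)}$, and solve
$$u_t=U_t+\int_0^tm_s\,d\tau_s,\qquad m_t=\tanh u_t.\tag{9}$$
Then $m$ is a martingale with $\mathbb Em_t^2=q_t$, and it converges to a uniform sign $\xi$. The process $\tilde U_t=u_t-\tau_t\xi$ is independent of $\xi$ and has the law of $U$.

Consider curves $\bar m_t$ in $\overline{\mathcal D}$ with $\langle\bar m_s,\bar m_t\rangle=q_{\min(s,t)}$, such as $B_{q_t}$. For such a curve, $U=B+\beta\mathsf S\bar m$ has the required covariance, and (9) produces another such curve $m$. Two inputs and their outputs satisfy
$$\|m_t-m'_t\|\le\beta\|\bar m_t-\bar m'_t\|+\int_0^t\|m_s-m'_s\|\,d\tau_s .$$
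Since $\beta<1$, this map is a contraction in the complete metric $\sup_te^{-k\tau_t}\|m_t-m'_t\|$ for large $k$. Take its fixed point, so that $U=B+\beta\mathsf Sm$. Then $\xi=\lim m_t$ lies in $\overline{\mathcal D}$, which proves (a).

Each $z\in\mathcal G$ is a Wiener integral against $U$ plus a Gaussian independent of $U$. Define $\tilde z$ by replacing $U$ with $\tilde U$ in that integral. Explicitly,
$$\tilde z=z+\int_0^\infty(m_t-\xi)\,d\langle z,U_t\rangle.\tag{10}$$
The family $(\tilde z)$ has the law of $(z)$ and is independent of $\xi$. Since $U_t\in\mathcal H_1$, we have $\tilde z=z$ on $\mathcal H_1^\perp$. This proves (b).

For $f\in\mathcal H$, put $\varphi_t=\langle f,m_t\rangle$. Then $\varphi_0=0$ and $\langle\mathsf Sf,U_t\rangle=\beta\varphi_t$. By (10),
$$\langle f,\mathsf Tf\rangle-\langle f,\mathsf Sf\rangle=\beta\int_0^\infty(\varphi_t-\varphi_\infty)\,d\varphi_t=-\frac\beta2\langle f,\xi\rangle^2 .$$
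Polarization gives (c). ∎

### B.2 Identification with the Gibbs samples

For each sample $x$ independently, set
$$y_t=tx+B'_t,\qquad m_t^{(n)}=\mathbb E[x\mid G,y_t],\qquad B_t^{(n)}=y_t-\int_0^tm_s^{(n)}ds .$$
By the innovations theorem, $B^{(n)}$ is a standard Brownian motion in $\mathbb R^n$ conditionally on $G$. We may therefore use its coordinates to define the Brownian seeds of that sample.

**Lemma 6.** *Under this coupling, $X\approx Z_\xi$.*

*Proof.* First consider one sample in the planted model. The range of $\mathsf T$ is Gaussian and independent of $(\xi,\tilde B)$. By Gaussian integration by parts, $\mathsf T+\mathsf T^*$ implements the rule in (F3). The spike in $G$ contributes $\beta\langle\xi,\cdot\rangle\xi$. By Lemma 5(c), inner products in any program with inputs $(x,B')$ therefore converge to those of the same program in $\mathcal H$ with inputs $(\xi,\tilde B)$.

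In $\mathcal H$, put $Y_t=t\xi+\tilde B_t$. Equations (9) and (10) give
$$B_t=Y_t-\int_0^tm_s\,ds,\qquad m_t=\tanh(Y_t+\beta^2q_t\xi+\beta\mathsf Tm_t).$$
For fixed $t$, set $m^0=0$ and
$$m^{k+1}=\tanh\big(Y_t+\beta^2\langle\xi,m^k\rangle\xi+\beta\mathsf Tm^k\big)=\tanh\big(Y_t+\beta\mathbf Gm^k-\beta\mathsf T^*m^k\big).$$
For $k\ge1$, $\mathsf T^*m^k$ is a multiple of $m^{k-1}$. So this is a program with the single input $Y_t$.

The numbers $q^k=\langle\xi,m^k\rangle=\|m^k\|^2$ obey $q^{k+1}=\mathsf q(t+\beta^2q^k)$, so $q^k\to q_t$. It follows that $m^k\to m_t$, because
$$\|m^{k+1}-m_t\|\le\beta^2|q^k-q_t|+\beta\|m^k-m_t\|.$$

Run on $y_t$, the same program estimates $x$ with limiting mean squared error $1-q^k$ per coordinate. By (F2) and the Pythagorean identity, its limiting mean squared distance from $m_t^{(n)}$ is $q_t-q^k$, which tends to zero.

Since $m^{(n)}$ is a martingale in $[-1,1]^n$, a left Riemann sum of mesh $\epsilon$ approximates $\int_0^tm_s^{(n)}ds$ with mean squared error at most $t\epsilon$ per coordinate. Thus $B_t^{(n)}$ is approximated by programs whose counterparts in $\mathcal H$ approximate $B_t$.

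Now let $P$ be any program with Brownian inputs. Since $P$ is Lipschitz, we conclude that
$$n^{-1}|x-P(B^{(n)})|^2\to\|\xi-P(B)\|^2$$
in probability. By (F1), this also holds under Assumption 1. On the event $\|G\|_{\rm op}\le3$ the left side is uniformly integrable, so we may average over the samples. By (7), the matrix of outputs of $P$ is $\approx Z_{P(B)}$. Lemma 5(a) lets us take $P(B)\to\xi$, which proves the claim. ∎

By (F4), we have $\mathbb E[\|\hat C\|^2\mid G]\le n/p+\|C_J\|_{\rm op}^2=O_P(1)$. We will also need the following uniform bound, which we prove by sample compression with the perceptron.

**Lemma 7.** *$\sup_{|u|=1}p^{-1}\sum_\mu|u^\top x_\mu|^{4/3}=O_P(1)$.*

*Proof.* By (F4), we may condition on $G$ and let constants depend on $\|C_J\|_{\rm op}$ and $\alpha$. Fix $1\le t\le\sqrt n$ and a unit vector $u$, and suppose that $I=\{\mu:u^\top x_\mu>t\}$ is nonempty.

Start with $w=0$, and add $x_\mu$ to $w$ whenever some $\mu\in I$ has $w^\top x_\mu\le n$. After $k$ steps, $kt\le|w|\le\sqrt{3nk}$. So the process stops within $k_t=\lfloor3n/t^2\rfloor$ steps. At that point $w^\top x_\mu\ge t|w|/3$ for all $\mu\in I$.

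There are at most $\binom{p+k_t}{k_t}\le\exp(Ck_t\log2t)$ multisets of indices that can form $w$. For a fixed multiset, each remaining sample satisfies the last inequality independently, with probability at most $C/t^2$. A Chernoff bound and a union bound give
$$|I|\le Cnt^{-2}\log2t\quad\text{for all }u,$$
except with probability $\exp(-k_t\log2t)\le1/n$. Summing over dyadic $t$ proves the lemma. ∎

## C Analysis of the limiting problem

Let $\mathcal N$ be the orthogonal complement of $\mathbb R\xi\oplus\tilde{\mathcal G}$ in $\mathcal H$. By Lemma 5(b), $\mathcal N\subset\mathcal H_1$.

For a unit vector $N\in\mathcal N$, we have $\mathsf T^*N=\mathsf T^*\xi=0$. So the vectors $\mathsf T^kN$ and $\mathsf T^k\xi$, for $k\ge0$, are orthonormal. By Lemma 5(c), $\mathbf G$ acts on each of these two chains as a Jacobi matrix with off-diagonal entries one. The only nonzero diagonal entry is $\beta$, at $\xi$.

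The spectral measure of $N$ is therefore $\mathrm{sc}$. That of $\xi$ has Cauchy transform $\mathsf g/(1-\beta\mathsf g)$, where $\mathsf g$ is the transform of $\mathrm{sc}$. Since $\beta<1$, this is the measure $C(s)\,\mathrm{sc}(ds)$. Hence, for almost every $s$,
$$\|\xi(s)\|^2=C(s),\qquad\|N(s)\|=1,\qquad\langle\xi(s),N(s)\rangle=0.\tag{11}$$

In particular, Lemma 4 applies to $X$. Put
$$R=R_\xi,\qquad\mathbf C=R^*R,\qquad K=R\Sigma R^*.$$
In the joint case $\Sigma$ averages a word with its reversal, and in the nodewise case it is the identity. Note that $R\mathbf 1=\xi$.

**Lemma 8.** *Let $\phi$ be bounded and measurable, and let $N,N'\in\mathcal N$.*

(a) *$\langle N,\phi(K)N'\rangle=\langle N,N'\rangle\int\phi\,d\nu$, and $\phi(K)N$ is orthogonal to $\xi$ and to $Rj$.*

(b) *The spectral measure of $\mathbf C$ at $\mathbf 1$ is $\rho$. The element $\phi(\mathbf C)\mathbf 1$ is symmetric, and $R\phi(\mathbf C)\mathbf 1=\phi(K)\xi$. The spectral measure of $K$ at $\xi$ is $\rho_1$.*

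(c) *$\langle j,(\mathbf C+\kappa)^{-1}\mathbf 1\rangle=T(\kappa)$.*

*Proof.* It suffices to treat polynomials $\phi$ and, by polarization, a unit vector $N=N'$. By (11), the map $O(s)$ that sends $g_1$ to $\xi(s)/\|\xi(s)\|$ and $g_2$ to $N(s)$ is an isometry.

On words whose letters are $g_1$ and $g_2$, apply $O(s_r)$ to each letter adjacent to the variable $s_r$. This defines isometries into $\mathcal K$ and $\mathcal H$. They fix $\mathbf 1$ and $j$, commute with reversal, and intertwine the formulas (8). We may therefore replace $\xi$ by $C(\mathbf G)^{1/2}g_1$ and $N$ by $g_2$.

By (7), these two elements describe the matrix $X'$ of Section 3.2 and an independent Gaussian matrix $\Gamma_2$. Since $\|X'\|_{\rm op}=O_P(\sqrt n)$, Lemma 4 extends to all $\omega$ and $\eta$ for $X'$. Thus $K$ describes the operator $K_nM=\Sigma(MX'^\top/p)X'$, and $\phi(\mathbf C)\mathbf 1$ describes $\phi(\hat C')$. This gives (b), and (1) gives (c).

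By independence, $\langle\Gamma_2,\phi(K_n)\Gamma_2\rangle$ has the same limit as $\operatorname{tr}\phi(K_n)/(np)$. Also, the inner products of $\phi(K_n)\Gamma_2$ with $X'$ and $GX'$ tend to zero. Let $c_i$ be the eigenvalues of $\hat C'$. Apart from zeros, the eigenvalues of $K_n$ are $(c_i+c_k)/2$ for $i\le k$ in the joint case, and $c_i$ with multiplicity $n$ in the nodewise case. This gives (a). ∎

**Lemma 9.** *Let $F$ be Lipschitz. Let $\phi,\chi$ be bounded, with $\int\phi\,d\rho_1=\int\chi\,d\nu=1$. Suppose that*
$$f_1^2=f_0^2\operatorname{Var}_{\rho_1}\phi+v\operatorname{Var}_\nu\chi,\qquad\operatorname{Var}F'(g)\cdot\operatorname{Var}_\nu\chi<f_1^2.\tag{12}$$
*Then there are a unit vector $z\in\tilde{\mathcal G}$ and an element $N\in\mathcal N$ with $\|N\|^2=v$ such that*
$$\xi F(\xi z)=f_0\xi-f_1z+N=f_0\,\phi(K)\xi+\chi(K)N .$$

*Proof.* For a unit vector $z\in\tilde{\mathcal G}$, let $N(z)=\xi F(\xi z)-f_0\xi+f_1z$. Since $\tilde{\mathcal G}$ is Gaussian and independent of $\xi$, this element lies in $\mathcal N$.

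If $c_k$ are the Hermite coefficients of $F$, then $\langle N(z),N(z')\rangle=\sum_{k\ge2}c_k^2\langle z,z'\rangle^k$. Using $1-r^k\le k(1-r)$ for $|r|\le1$, we obtain
$$\|N(z)\|^2=v,\qquad\|N(z)-N(z')\|^2\le\operatorname{Var}F'(g)\,\|z-z'\|^2 .$$
Consider the map
$$z\mapsto-f_1^{-1}\big[f_0(\phi(K)-1)\xi+(\chi(K)-1)N(z)\big].$$
By Lemma 8, the two terms in brackets are orthogonal to each other, to $\xi$ and to $\mathcal N$. The equality in (12) then shows that the map preserves the unit sphere of $\tilde{\mathcal G}$. The inequality shows that it is a contraction. Its fixed point proves the lemma. ∎

**Lemma 10.** *The system (3) has a solution with $\sigma,\gamma,\kappa>0$.*

*Proof.* Apply the Schur complement formula to multiplication by $c+\kappa$ on $L^2(\rho_1)$. It gives
$$A(\kappa)=A(\infty)-\int\frac{\pi(dc)}{c+\kappa}$$
for a nonzero finite measure $\pi$ with compact support in $[0,\infty)$. The same holds for $D$. Both functions are nonnegative by definition, so they are bounded, strictly increasing and strictly concave on $[0,\infty)$.

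Let $\mathsf h(F)$ be the binary entropy of $F/2$, so that $\mathsf h'(F)=\operatorname{artanh}(1-F)$. Over measurable $F:\mathbb R\to[0,2]$, maximize
$$\mathbb E\,\mathsf h(F(g))+\frac{f_0^2-\Theta}{2\lambda},\qquad\Theta=\sup_{\kappa\ge0}\{A(\kappa)f_0^2+D(\kappa)v-\kappa f_1^2\}.$$
The domain is weakly compact in Gaussian $L^2$, and the objective is weakly upper semicontinuous. So a maximizer $F$ exists.

When $f_1\ne0$, the maximizing $\kappa$ is unique and is $O(1/|f_1|)$. It follows that $\Theta$ is locally Lipschitz in $(f_0,f_1,v)$. Since $\mathsf h$ has infinite slope at its endpoints, $0<F<2$ almost everywhere.

Next, $f_1\ne0$. Indeed $A(\infty)-A(\kappa)\ge c/(1+\kappa)$, so near $f_1=0$ we have
$$\Theta\le A(\infty)f_0^2+D(\infty)v-c'|f_1|,$$
with equality at $f_1=0$. If $f_1$ were zero, take a bounded perturbation that changes $f_1$ and is supported where $F$ is bounded away from $0$ and $2$. One of its two signs would increase the objective. After replacing $F(g)$ by $F(-g)$ if needed, we have $f_1>0$.

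By Danskin's theorem, the first-order condition at the maximizing $\kappa$ is
$$\lambda\operatorname{artanh}(1-F(g))=(A-D-1)f_0+(\kappa+D)f_1g+D\,F(g).$$
Differentiating in $g$ gives
$$-F'=\frac{(\kappa+D)f_1}{D+\lambda/(F(2-F))}.$$
If $\kappa=0$, then $-F'<f_1$ everywhere, which contradicts $f_1=-\mathbb EF'(g)$. Hence $\kappa>0$. The first-order condition is now (2), with parameters given by the first three equations of (3). Stationarity in $\kappa$ is the fourth equation. ∎

## D Proof of Theorem 1

### D.1 The limiting minimizer

Take any solution of (3), and set
$$\phi(c)=\frac{A+\kappa}{c+\kappa},\qquad\chi(c)=\frac{D+\kappa}{c+\kappa}.$$
Under $\rho_1$ and $\nu$ respectively, these have mean one and variances $A'$ and $D'$. So the equality in (12) holds.

By (2), $0<-F'<\sigma/\gamma$. Therefore
$$\operatorname{Var}F'(g)<f_1\sigma/\gamma-f_1^2=f_1^2\kappa/D.$$
Strict concavity gives $\kappa D'<D$, so the inequality in (12) also holds.

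Let $\eta=\xi F(\xi z)$ be given by Lemma 9, and define
$$\omega=(\Sigma R^*\eta-f_0\mathbf 1)/\lambda.\tag{13}$$
Then $\omega$ is admissible, meaning that $\Sigma\omega=\omega$ and $\langle\omega,\mathbf 1\rangle=0$. Since $(K+\kappa)\eta=(A+\kappa)f_0\xi+(D+\kappa)N$, the system (3) gives
$$\lambda R\omega=(A-D-1)f_0\xi+(\kappa+D)f_1z+D\eta=\lambda\,\xi H(\xi z).$$
Hence $\eta=\xi-\tanh(R\omega)$. Together with (13), this says that $\omega$ is the unique admissible minimizer of
$$\mathbb E\,\ell(\xi R\omega)+\tfrac\lambda2\|\omega\|^2.\tag{14}$$

This also proves uniqueness for (3). We have $v>0$, because $F$ is bounded and nonconstant. The ratio of the $\mathcal N$-components of $R\omega$ and $\eta$ determines $\gamma$. The element $R\omega-\gamma\eta=\theta\xi+\sigma z$ determines $\theta$ and $\sigma$, and the equation $D(\kappa)=\lambda\gamma$ determines $\kappa$.

### D.2 Passing to finite $n$

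Fix $\epsilon\in(0,1)$. Choose a finite admissible $\omega'$ with $\|\omega'-\omega\|\le\epsilon$. Since $\eta$ is bounded, we can also choose a finite $\eta'$ within $\epsilon$ of $\eta$ in $L^4$. Put
$$W_0=Z_{\omega'},\qquad\Delta=\hat W-W_0,\qquad E=X-\tanh(W_0X)-Z_{\eta'} .$$
Strong convexity of $L$ gives
$$\lambda\|\Delta\|^2\le\langle E,\Delta X\rangle+\langle Z_{\eta'}X^\top/p-\lambda W_0,\Delta\rangle .$$
The matrix $\Delta$ is admissible. By Lemma 4 and (13), the second term is therefore at most $(C\epsilon+o_P(1))\|\Delta\|$.

For the first term, Lemmas 3(c), 4 and 6 and exchangeability show that $E_{11}$ converges in law to $\xi-\tanh(R\omega')-\eta'$. Its fourth powers are uniformly integrable, so $\limsup\mathbb EE_{11}^4\le C\epsilon^2$. Lemma 7, applied to each row of $\Delta$, gives
$$\Big(\frac1{np}\sum_{i,\mu}|(\Delta X)_{i\mu}|^{4/3}\Big)^{3/4}\le O_P(1)\,\|\Delta\|.\tag{15}$$
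By Hölder's inequality, the first term is at most $O_P(\sqrt\epsilon)\|\Delta\|$. Letting $\epsilon\to0$ yields $\hat W\approx Z_\omega$.

By (15), $\hat WX-Z_{R\omega}$ tends to zero in average absolute value. Lemma 3(c) shows that the matrix with entries $X_{i\mu}\,\ell(X_{i\mu}Z_{R\omega}(i,\mu))$ is $\approx Z_{\xi\ell(\xi R\omega)}$. Take its inner product with $X$. Since $\ell$ is Lipschitz, the training loss converges to $\mathbb E\,\ell(H(g))$.

### D.3 Putting it all together

Let $\omega_0=(\mathbf C+\kappa)^{-1}\mathbf 1$ and $Q=(\hat C+\kappa I)^{-1}$. For finite $\omega''$ near $\omega_0$ and finite $h$ near $R\omega_0$, we have
$$Z_{\omega''}-Q=(Z_{\omega''}X-Z_h)\,X^\top Q/p+(Z_hX^\top/p+\kappa Z_{\omega''}-I)\,Q .$$
Both brackets are small by Lemma 4. Both $X^\top Q/\sqrt p$ and $Q$ have bounded operator norm. Hence $Q\approx Z_{\omega_0}$, and so
$$W_\kappa^{\rm MF}\approx Z_{\omega_1},\qquad\omega_1=\langle\omega_0,\mathbf 1\rangle\mathbf 1-\omega_0.$$

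Substitute $\eta=f_0\phi(K)\xi+\chi(K)N$ into (13). Lemma 8(b) gives
$$\omega=b\,\omega_1+\omega_2,\qquad\omega_2=\Sigma R^*\chi(K)N/\lambda .$$
By Lemma 8, $\omega_2$ is orthogonal to $j$ and to $\omega_1$, and
$$\|\omega_2\|^2=\frac v{\lambda^2}\int c\,\chi(c)^2\,\nu(dc)=\frac{v(D-\kappa D')}{\lambda^2}>0.$$
The same lemma gives $\|\omega_1\|^2=\operatorname{Var}_\rho(1/(c+\kappa))$ and $\langle\omega_1,j\rangle=-T(\kappa)$. Since $J=Z_{\beta j}$ and $\Xi\approx Z_{\omega_2}$, Lemma 3(b) completes the proof. ∎

## E Proof of Theorem 2

Suppose first that $\alpha>1$. There is $c_0>0$ such that $\rho$ is supported in $[c_0,\infty)$. The measure $\nu$ has mass $\delta$ on that interval and its remaining mass at zero. Below, $c^{-1}$ is set to zero for $c<c_0$, and $K^{-1}$ is understood in the same way.

Under $\rho_1$, the function $c^{-1}$ has mean one and variance
$$r=\frac{1+\alpha\beta^2}{\alpha-1}.$$
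Put $m_\pm=\mathbb E(g\pm\zeta)_+$. Then $\alpha<\alpha_*$ exactly when $r>\delta m_+/((1-\delta)m_-)$, and $\alpha>\alpha_*$ exactly when the reverse inequality holds.

Direct Gaussian integration shows that the functions $F_\pm(g)=(g\pm\zeta)_+$ have
$$f_0=m_\pm,\qquad v=\delta(1-\delta)-m_+m_-,\qquad\operatorname{Var}F'_\pm(g)=\delta(1-\delta).$$
Moreover, $|f_1|=1-\delta$ for $F_+$ and $|f_1|=\delta$ for $F_-$.

### E.1 Below the threshold

Let $1<\alpha<\alpha_*$. Take
$$\phi=1-\frac{c^{-1}-1}r,\qquad\chi=\frac{\mathbb 1\{c>0\}}\delta.$$
These have mean one, and their variances are $1/r$ and $(1-\delta)/\delta$. For $F_+$, the condition on $r$ says precisely that
$$f_1^2>f_0^2/r+v(1-\delta)/\delta .$$

Replace $\zeta$ by a slightly larger $\zeta'$. This inequality persists. The second condition in (12) now holds, because $\Phi(\zeta')>1-\delta$. Adding a constant to $F$ changes only $f_0$, so $F(g)=(g+\zeta')_++\epsilon$ satisfies (12) for some $\epsilon>0$.

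With $z$ and $N$ from Lemma 9, set
$$\omega_+=f_0\,\phi(\mathbf C)\mathbf 1+\delta^{-1}\Sigma R^*K^{-1}N .$$
This element is admissible, by Lemma 8 and $\int\phi\,d\rho=0$. It satisfies $\xi R\omega_+=F(\xi z)\ge\epsilon$. Testing large multiples of $\omega_+$ shows that the minimum of (14) tends to zero as $\lambda\to0$.

For $\alpha\le1$, choose $\alpha'\in(1,\alpha_*)$. Discarding samples shows that the limiting minimum of $L$ at $\alpha$ is at most $\alpha'/\alpha$ times that at $\alpha'$. So it also tends to zero.

In both cases $\operatorname{loss}(\lambda)\to0$. Jensen's inequality gives
$$\operatorname{loss}(\lambda)\ge\ell(\|R\omega\|).\tag{16}$$
Hence $\|\omega\|\to\infty$, and so $\operatorname{err}(\lambda)=\|\omega-\beta j\|^2\to\infty$.

### E.2 Above the threshold

Let $\alpha>\alpha_*$. Take $\phi=c^{-1}$ and $\chi=\mathbb 1\{c=0\}/(1-\delta)$. For $F_-$, the condition on $r$ says that
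$$f_1^2>f_0^2\,r+v\,\delta/(1-\delta).$$
As before, (12) holds for $F(g)=(g-\zeta')_++\epsilon$, with $\zeta'$ slightly smaller than $\zeta$ and some $\epsilon>0$.

Lemma 9 gives an element $\eta_-\in L^4$ with $\xi\eta_-\ge\epsilon$. The element $\Sigma R^*\eta_-$ is a multiple of $\mathbf 1$, because $\chi(K)N$ lies in the kernel of $K$. Thus $\eta_-$ is orthogonal to $h=R\omega$ for every admissible $\omega$.

Let $\omega$ minimize (14). Comparison with zero gives $2\,\mathbb E(\xi h)_-\le\mathbb E\,\ell(\xi h)\le\log2$. Orthogonality and Hölder's inequality give
$$\epsilon\,\mathbb E(\xi h)_+\le\mathbb E[\xi\eta_-(\xi h)_-]\le\|\eta_-\|_{L^4}\big(\mathbb E(\xi h)_-\big)^{1/2}\|h\|^{1/2}.$$
Therefore $\mathbb E|h|\le C(1+\|h\|^{1/2})$, with $C$ independent of $\lambda$.

Write $h=h_0+N$, where $N$ now denotes the component of $h$ in $\mathcal N$. Since $h$ is orthogonal to the kernel of $K$, Lemma 8(a) gives
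$$\|N\|^2=\langle h,\mathbb 1\{K>0\}N\rangle\le\sqrt\delta\,\|h\|\,\|N\|.$$
The variable $h_0$ is a multiple of a sign plus an independent Gaussian, so $\|h_0\|_{L^4}\le2\|h\|$. Hence
$$(1-\delta)\|h\|^2\le\langle h,h_0\rangle\le2\,(\mathbb E|h|)^{1/2}\|h\|^{3/2}.$$
Combined with the bound on $\mathbb E|h|$, this shows that $\|h\|$ is bounded uniformly in $\lambda$. By (16), the loss is bounded away from zero.

Finally, Appendix D gives $\omega=\Sigma R^*\psi$ with $\psi=(\eta-\langle\eta,\xi\rangle K^{-1}\xi)/\lambda$. By Lemma 8, the spectral measure of $K$ at $\psi$ is supported in $\{0\}\cup[c_0,\infty)$. Thus
$$\|\omega\|^2=\langle\psi,K\psi\rangle\le\|K\psi\|^2/c_0=\|h\|^2/c_0,$$
and the error is bounded. ∎
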